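# Private Continual Monitoring of Heavy Hitters from Distributed Streams with Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An untrusted aggregator wants the item counts of $k$ streams over a sliding window of $W$ steps, and the messages of each source must be $\epsilon$-differentially private, where $\epsilon\le1$. The protocol of Chan, Li, Shi and Xu, and its improvement by Huang, Qiu, Yi and Cormode, assume one item per source per step, and their errors scale with $W$. We remove this assumption. For streams fixed in advance, our one-way protocol has an error governed by the counts actually in the window. Up to logarithmic factors, it is never worse than either earlier bound, can be polynomially better, and gives $\ell_p$ guarantees for all $1\le p\le2$. We prove a matching lower bound, again up to logarithmic factors, for every frequency profile and burst size. It applies to one-way protocols over a large enough universe, whose memory and communication per source and window obey a common budget below $W$ by a logarithmic factor. One term of the optimal error arises because privacy forces idle sources to keep sending messages.

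## 1 Introduction

Suppose that $k$ pharmacies report to a health agency, which wants to know at every moment which drugs sold best during the past week. The agency must not learn whether any particular sale took place. Sales come in bursts, volumes differ widely between pharmacies, and the mere timing of a report may betray a sale.

Chan, Li, Shi and Xu [7] solved this problem when every source receives exactly one item per time step. Their Theorem 1 gives error $\lambda kW$, with $\tilde O(1/\lambda)$ words of memory per source and $\tilde O(k/\lambda)$ words of communication per window, provided that $W=\tilde\Omega(1/(\lambda^2\epsilon))$. Their Remark 1 points out the reliance on regular arrivals. The strongest later protocol that we know of [17] makes the same assumption. One can enforce it by refining the clock and padding with dummy items, but the error then reflects the peak capacity of a stream, however little data it carries.

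### 1.1 Results and Contributions

Throughout, $0<\epsilon\le1$, streams are fixed in advance, and messages travel only from the sources (*nodes*) to the aggregator. Let $f_t^{(i)}$ be the count vector of the window at node $i$ and step $t$, and let $f_t=\sum_if_t^{(i)}$. Let $B$ bound the number of items that a node receives in one step. For a budget $s>0$, define $\rho_s(0)=0$, and for other count vectors define $\rho_s(f)>0$ by
$$\sum_x\phi\Big(\frac{f(x)}{\rho_s(f)}\Big)=s,\qquad \phi(z):=\min\{z,z^2\}.$$
Put
$$\Gamma:=\min\Big\{\frac k\epsilon,\ \ \frac1\epsilon\sqrt{\frac{kW}s},\ \ \Big(\frac{k^2BW}{s\epsilon^2}\Big)^{1/3}\Big\}.$$

**A Protocol for Arbitrary Arrivals.** The table compares the errors attained when each node has $\tilde O(s)$ words of memory and sends $\tilde O(s)$ words per window, for $s\ge1$. Logarithmic factors are omitted.

| Protocol | Items per node per step | Error |
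|---|---|---|
| Chan et al. [7] | one | $kW/s$, for $s\le\sqrt{\epsilon W}$ |
| Huang et al. [17] | one | $\sqrt kW/(s\epsilon)+\sqrt k/\epsilon$ |
| Theorem 1 | any number | $\big(\sum_i\rho_s(f_t^{(i)})^2\big)^{1/2}+\sqrt k/\epsilon+\Gamma$ |

With one item per step we have $\rho_s\le W/s$, and the last row is at most a constant times either of the others. It can be far smaller. If each window holds one item $\sqrt W$ times and all other items at most once, then $\rho_s=O(\sqrt{W/s})$. For arbitrary arrivals and $1\le p\le2$, we obtain error $\lambda\|f_t\|_p+\tilde O(k/\epsilon)$ from $\tilde O(k/\lambda^p)$ words per window (Corollary 1).

**Optimality for Every Profile.** Let $a_1\ge\dots\ge a_m$ be any *profile* of counts that fits in a window, and consider streams whose sorted window counts are bounded by $a$. Assume that the universe has at least $km$ items, and that the budget $s$ for memory and communication lies between a polylogarithm and $W$ divided by a logarithm. Then the best error of a private one-way protocol is
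$$\tilde\Theta\big(\min\{ka_1,\ \sqrt k\,\rho_s(a)+\sqrt k/\epsilon+\Gamma\}\big)$$
(Theorem 2). The first entry is the error of always answering zero. Our protocol attains the second without knowing the shape of the profile.

**The Cost of Hiding Activity.** The term $\Gamma$ is forced by privacy. To bring the error well below $k/\epsilon$, nodes must send messages even when their streams are empty (Lemma 3). This also lets us determine the optimal one-way communication in the model of [7], up to logarithmic factors (Corollary 2). That question was left open in [17] for $\epsilon=o(1)$.

**Limitations.** Our logarithmic factors are larger than those of [7], so for constant $k$ and long regular streams their bounds can be smaller by such factors. Our aggregator answers a count query in $\tilde O(k)$ time, and lists heavy hitters by querying all items. We do not treat the cryptographic notion of aggregator obliviousness from [7].

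### 1.2 Related Work

**Private Streams.** Dyadic decompositions of time underlie private continual counting [8, 13] and sliding-window summaries [3]. Lebeda and Tětek [23] reduced the noise in the private Misra–Gries summary of [7]. Private $\ell_2$ heavy hitters in a single stream were studied in [5, 14], where communication is not a resource.

**Distributed Monitoring without Privacy.** Chan, Lam, Lee and Ting [6] handle windows with arbitrary arrivals and $\ell_1$ error. Cormode and Yi [11] split such a window into a forward and a backward part, as we do. The $\sqrt k$ saving from randomization and its optimality are due to [19, 20, 25]. Huang, Xiong, Zhu and Wei [18] track $\ell_2$ heavy hitters, without expiry, using $\tilde O(k/\lambda^2)$ bits. We take sampling with quadratic probabilities from [18, 19].

**Untrusted Aggregator.** Huang, Qiu, Yi and Cormode [17] give each node its own noisy count sketch [10], and use the symmetry of the median to make errors cancel between nodes. We use this idea too. What we add is a private way to choose, from the data, how large each sketch should be and whether to send it. The $\sqrt k/\epsilon$ barrier for untrusted aggregation is known [4, 9, 12].

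**Lower Bound Techniques.** Lemma 3 refines the divergence bounds of [12] by accounting for silence. Lemma 4 uses strong data processing [1], as in distributed estimation [26]. Lemma 5 adapts the reduction from set disjointness in [2] to many nodes.

## 2 Preliminaries

### 2.1 Notations and Conventions

The universe $\mathcal U$ has $n$ items. The protocol is given a horizon length $L$, a failure probability $\delta$, and a bound $N$ on the number of items in a window of one node. Put $\Lambda:=2knWNL(1+s)/(\epsilon\delta)$. Tildes hide powers of $\log\Lambda$, and a word of our protocol has $O(\log\Lambda)$ bits. As in [7], drawing a noise variable takes constant time. For $u>0$, let
$$\Psi_u(f):=\sum_x\min\{1,f(x)^2/u^2\}.$$

**Fact 1.** *The following hold for non-negative vectors.*

1. *If $\sum_jg_j\le f$ entrywise, $u>0$ and $u\ge\rho_s(f)$, then $\sum_j\Psi_u(g_j)\le s$.*
2. *If $A\ge1$ and $\sum_x\phi(f(x)/u)\le As$, then $\rho_s(f)\le Au$.*
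3. *For $1\le p\le2$, we have $\big(\sum_i\rho_s(g_i)^2\big)^{1/2}\le s^{-1/p}\|\sum_ig_i\|_p$.*

*Proof.* Since $\phi(z)/z$ is non-decreasing, $\phi$ is superadditive and $\phi(z/A)\le\phi(z)/A$. Together with $\min\{1,z^2\}\le\phi(z)$, this gives parts 1 and 2. Next, $\phi(z)\le z^p$ gives $\rho_s(g)\le s^{-1/p}\|g\|_p$. Part 3 follows because $(\sum_i\|g_i\|_p^2)^{1/2}\le(\sum_i\|g_i\|_p^p)^{1/p}\le\|\sum_ig_i\|_p$. □

### 2.2 Problem Setup

In each step $t\ge1$, each node reads a finite, possibly empty, sequence of items one at a time, and may send a message. For an interval $I$ of steps, $f^{(i)}_I$ counts the items that node $i$ receives during $I$. The window at step $t$ is $(t-W,t]$. From the messages sent up to step $t$, the aggregator computes an estimate $\mathcal A(t,x)$ of $f_t(x)$. We call a stream *regular* if it has exactly one item per step.

### 2.3 Defining Privacy

Two streams are *adjacent* if they differ by the insertion, deletion or replacement of one item within one step. The *transcript* of a node lists its messages and the steps at which they are sent. A protocol is *$\epsilon$-differentially private* if, at every node, passing to an adjacent stream changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. On regular streams this is the definition in [7].

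**Fact 2** (geometric mechanism [15]). *Let $\mathsf{Geom}(\alpha)$ give the integer $l$ probability proportional to $\alpha^{-|l|}$. Its absolute value exceeds an integer $l\ge0$ with probability at most $\alpha^{-l}$. Adding independent $\mathsf{Geom}(e^{\epsilon/\kappa})$ noise to the coordinates of an integer vector of $\ell_1$-sensitivity at most $\kappa$ is $\epsilon$-differentially private.*

## 3 Achieving Privacy under Arbitrary Arrivals

### 3.1 Roadmap

The construction has three layers.

1. **The PCS algorithm summarizes one block of time.** The *Probed Count Sketch* of Section 3.2 keeps sketches of all widths, along with private probes that tell how accurate each width is.
2. **The PBS algorithm decides what to send.** *Priced Block Scheduling*, in Section 3.3, converts the probes into a price for each block and each target error. It spends a fixed budget on every target, so it never needs to estimate $\rho_s$.
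3. **The aggregator combines the records.** In Section 3.4, it corrects for sampling and ignores records whose variance would exceed the harm of leaving them out.

We fix the following parameters. Let $S:=2000s$ and $H:=\lceil\log_2W\rceil$. Let $\mathcal D$ be the set of *widths* $1,2,4,\dots$ that are at most $\max\{1,S\}$. Let $R=\Theta(\log\Lambda)$ be odd, with a large enough constant. Finally, put
$$\kappa:=4R|\mathcal D|(H+1),\qquad b:=\lceil6\kappa/\epsilon\rceil=\tilde O(1/\epsilon).$$
All noise is drawn from $\mathsf{Geom}(e^{\epsilon/\kappa})$, and exceeds $b$ in absolute value with probability below $1/200$.

### 3.2 Probed Count Sketch

A *row* of width $w$ for a vector $f$ has its own hash functions $h:\mathcal U\to[w]$ and $g:\mathcal U\to\{\pm1\}$. Its cells are
$$Y[q]=\sum_{y:\,h(y)=q}g(y)f(y)+\text{independent noise},\qquad q\in[w].$$
The row estimates $f(x)$ by $g(x)Y[h(x)]$.

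For each $w\in\mathcal D$, PCS keeps $R$ *data rows* and $R$ *probe rows*, all independent. Let $\hat f_w(x)$ be the median of the estimates from the data rows. Only the first cell of a probe row is used. Let $\tau_w$ be the $\lceil0.95R\rceil$-th smallest absolute value of these $R$ probe cells.

We first analyze fully random hash functions and unbounded integers. The actual protocol uses short seeds and modular arithmetic, as described in Appendix C.

**Lemma 1 (Probed Count Sketch).** *There is an event determined by the probe cells, of probability at least $1-2|\mathcal D|e^{-R/400}$, on which the following hold for all $w\in\mathcal D$ and $x\in\mathcal U$. We then call the probes* good.

1. *If $\Psi_u(f)\le w/200$, then $\tau_w\le u+b$. In particular, $\tau_1\le15\|f\|_2+b$.*
2. *$f(x)\le2\tau_1$.*
3. *Given the probe cells, $\hat f_w(x)-f(x)$ is symmetric about zero, and exceeds $\tau_w$ in absolute value with probability at most $e^{-R/6}$.*

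The proof is in Appendix A.

### 3.3 Priced Block Scheduling over a Sliding Window

Cut time into *epochs* of $W$ steps. For $0\le j\le H$, cut each epoch into *level-$j$ blocks* of $2^j$ steps, truncating the last one. There are at most $2W/2^j$ of them. Every prefix and every suffix of an epoch is a disjoint union of blocks, at most one per level.

The window at step $t$ consists of a possibly empty suffix of the previous epoch and a prefix of the current one. We therefore fix a partition $\mathcal C_t$ of it into at most $2(H+1)$ blocks.

**Prices.** Each node runs PCS on each block. When a block ends, it is declared *quiet* if $\tau_1\le2b$, and *loud* otherwise. The *scales* are $2b,4b,8b,\dots$, up to the first that is at least $kN$. The *price* $c(I,\Delta)$ of a loud block $I$ at scale $\Delta$ is defined as follows.

- If $\tau_1\le\Delta$, it is $(\tau_1/\Delta)^2$, rounded up to a number in $\{1,\frac12,\frac14,\dots\}$.
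- Otherwise, it is the least $w\in\mathcal D$ with $\tau_w\le\Delta$, or $\infty$ if there is none.

This price is non-increasing in $\Delta$. A quiet block of level $j$ has the single price $\pi_j$, which is $\min\{1,s2^j/W\}$ rounded up in the same way. A price above one will serve as a width, and a price below one as a probability.

**Records.** For each block $I$, the node draws independent uniform coins $\zeta_{I,1},\dots,\zeta_{I,R}\in[0,1)$. Only their first $O(\log\Lambda)$ bits matter. The *record of $I$ with price $c$* contains:

- the name of $I$, whether it is quiet, and $c$;
- the data rows of width $\lceil c\rceil$, with their hash seeds;
- the *ticket set* $\{r:\zeta_{I,r}<c\}$.

All records of a block use the same coins, and the noise of each cell is drawn once. A record with an empty ticket set is *void*. Void records are never stored or sent. Other records are sent when they become *due*.

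**Scheme Description.** The record of a quiet block is due when the block ends. Loud blocks are handled separately for each epoch, level and scale $\Delta$.

1. List, in order of time, the records of price $c(I,\Delta)$ for the loud blocks $I$ with $c(I,\Delta)\le S$. Void records are included in the list.
2. Cut the list into *batches*, closing a batch as soon as its total price reaches $S$. Every batch has total price below $2S$.
3. Each record in the first batch is due when its block ends.
4. Store only the latest closed batch and the open batch. Their records are due at the last step of the epoch.

To bound memory in the worst case, a batch drops all its non-void records after the first $K:=\lceil12RS\rceil+R$.

**Lemma 2 (Priced Block Scheduling).** *Let $s\ge1/k$, and consider a node whose windows hold at most $N$ items.*

1. *Coverage: Let $f$ be the node's window vector at step $t$, and let $\Delta$ be the least scale that is at least $\rho_s(f)$. Suppose that all blocks inside this window have good probes. Then for every loud $I\in\mathcal C_t$, the record of price $c(I,\Delta)$ is due by step $t$.*
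2. *Resources: The node uses $\tilde O(1+s)$ words of memory and sends $\tilde O(s)$ words per epoch in expectation. After initialization, it spends expected amortized time $\tilde O(1)$ per item and per step.*

The proof is in Appendix B.

**Privacy Guarantee.** Fix all hash functions and coins. A step lies in $H+1$ blocks, each with $2R|\mathcal D|$ rows. Passing to an adjacent stream changes each of these rows by at most 2 in $\ell_1$ norm, and changes no other row. So the vector of all cells, over the whole infinite stream, has sensitivity at most $\kappa$. The prices, the batches, and the contents and times of all messages are functions of the noisy cells. By Fact 2, the transcript is $\epsilon$-differentially private. This argument uses neither $N$ nor $B$, and holds for any hash functions.

### 3.4 Monitoring Heavy Hitters Across Distributed Streams

**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta<1$ and $s\ge1/k$. There is a one-way $\epsilon$-differentially private protocol, without shared randomness, with the following properties. Fix any $k$ streams, each with at most $N$ items per window and at most $B$ items per step. (One may always take $B=N$.)*

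1. *Each node uses $\tilde O(1+s)$ words of memory, and sends $\tilde O(s)$ words in expectation during any $W$ consecutive steps. After initialization, it spends expected amortized time $\tilde O(1)$ per item and per step.*
2. *For every interval $\mathcal T$ of $L$ steps, with probability at least $1-\delta$, the nodes send $\tilde O(ks\lceil L/W\rceil)$ words during $\mathcal T$, and for all $t\in\mathcal T$ and $x\in\mathcal U$,*
$$|\mathcal A(t,x)-f_t(x)|=\tilde O\bigg(\Big(\sum_{i=1}^k\rho_s\big(f_t^{(i)}\big)^2\Big)^{1/2}+\frac{\sqrt k}\epsilon+\Gamma\bigg).$$

**Protocol for Each Data Source.** Each node runs PBS with independent randomness. It does not need to know $B$.

**Algorithm for the Aggregator.** Call level $j$ *muted* if
$$k\min\{b,B2^j\}\le b\sqrt{k/\pi_j}.$$
The aggregator discards quiet records of muted levels. Of the remaining records for each node and block, it keeps one of largest price.

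To answer a query $(t,x)$, it considers the record kept for node $i$ and block $I\in\mathcal C_t$, say with price $c$. It sets
$$X_{i,I,r}:=\hat f_{\lceil c\rceil}(x)/\min\{1,c\}$$
if $r$ is in the ticket set. It sets $X_{i,I,r}:=0$ if $r$ is not, or if there is no record. The answer is
$$\mathcal A(t,x):=\operatorname{median}_{r\in[R]}\ \sum_{i=1}^k\sum_{I\in\mathcal C_t}X_{i,I,r}.$$
Appendix C completes the proof of Theorem 1.

## 4 Proving Optimality for Every Profile

### 4.1 Statement of the Lower Bound

A *profile* is a sequence of integers $a_1\ge\dots\ge a_m\ge1$ with $m\le n$ and $\|a\|_1\le BW$. A stream is *$(a,B)$-bounded* if it has at most $B$ items per step, and the sorted counts of every window are entrywise at most $a$, padded with zeros.

In this section, protocols are one-way and may use public coins. Privacy must hold for each value of those coins, but only among $(a,B)$-bounded streams. A word has $\omega\ge\log_2(2kW\|a\|_1)$ bits, and every message takes at least one word. We measure a protocol on $(a,B)$-bounded inputs as follows.

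- It has *error $E$* if, for every input and step, all estimates at that step are within $E$ with probability at least $0.9$.
- It has *cost $C\ge1$* if, for every input, the nodes together send at most $C$ words in expectation during the first $W$ steps.
- It has *memory $s$* if each node retains at most $s$ words between items.

**Theorem 2.** *There is a constant $c_0>0$ such that the following holds. Let $a$ be a profile with $m$ entries, and let $n\ge km$, $0<\epsilon\le1$ and $1\le s\le c_0W/\omega$. Every one-way $\epsilon$-differentially private protocol with cost $ks$ and memory $s$ has error*
$$E=\Omega\Big(\min\Big\{ka_1,\ \frac{\sqrt k\,\rho_s(a)}{\omega^2}+\frac{\sqrt k}\epsilon+\Gamma\Big\}\Big).$$

On $(a,B)$-bounded streams, $\rho_s(f_t^{(i)})\le\rho_s(a)$. Dividing $s$ by $A\ge1$ multiplies $\rho_s$ and $\Gamma$ by at most $A$. Hence Theorem 1, run with $s$ reduced by a polylogarithmic factor, matches the second entry of the minimum up to such factors once $s$ exceeds a polylogarithm.

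### 4.2 Idle Nodes Must Send Messages

**Lemma 3 (Idle Traffic).** *Let $\epsilon\le1$. Suppose that an $\epsilon$-differentially private protocol has error $E\le\frac k{80}\min\{a_1,1/\epsilon\}$. Then $E=\Omega(\sqrt k/\epsilon)$. Moreover, when all streams are empty, the expected number of messages in the first $W$ steps is*
$$\Omega\Big(W\min\Big\{1,\frac{kB}E\Big\}\frac{k^2}{\epsilon^2E^2}\Big).$$

*Proof.* We have $E\ge1/2$. Otherwise, inserting one copy of $x$ at step 1 would raise the probability of $\mathcal A(1,x)>1/2$ from at most $0.1$ to at least $0.9$, against privacy.

Let $v:=\lceil40E/k\rceil$. Let $q:=40E/k$ if $v=1$, and $q:=1$ otherwise. Then $v\le\min\{a_1,1/\epsilon\}$ and $qv\le80E/k$. Let $\ell:=\lceil v/B\rceil\le W$. The first $W$ steps contain $\lfloor W/\ell\rfloor$ disjoint *slots* of $\ell$ steps. Fix a slot, and let $p_i$ be the probability that node $i$ sends a message in it when its stream is empty.

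We compare the empty input with a random one. In the latter, each node independently, with probability $q$, receives $v$ copies of $x$ during the slot, and nothing else arrives. The count of $x$ then exceeds $2E$ with probability at least $0.94$. This is certain if $v\ge2$. If $v=1$, the count is binomial with mean $40E\ge20$, and Chebyshev's inequality applies.

At the end of the slot, the estimate for $x$ therefore exceeds $E$ with probability at least $0.84$. On the empty input this probability is at most $0.1$. By Pinsker's inequality, the KL divergence of the aggregator's view on the random input from its view on the empty input is at least 1.

We now bound this divergence from above. Fix the public coins, so that the nodes are independent. Fix a node and its transcript before the slot, which has the same law whether or not the copies arrive. Let $P$ and $Q$ be the conditional laws of its output during the slot, without and with the copies. Group privacy and $\epsilon v\le1$ give
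$$|Q(y)-P(y)|\le2\epsilon vP(y)\quad\text{for every output }y.$$
Let $p$ be the probability under $P$ that the node is not silent. The non-silent outputs contribute at most $2\epsilon vp$ to $\sum_y|Q(y)-P(y)|$. Silence contributes no more than that, because both laws have total mass one. Thus
$$\chi^2(Q\|P)\le2\epsilon v\sum_y|Q(y)-P(y)|\le8\epsilon^2v^2p.$$
On the random input the conditional law is $(1-q)P+qQ$. Its KL divergence from $P$ is at most its $\chi^2$-divergence, which is $q^2\chi^2(Q\|P)$.

Averaging over the conditioning and summing over nodes gives $1\le8(\epsilon qv)^2\sum_ip_i$. Hence $\sum_ip_i=\Omega(k^2/(\epsilon E)^2)$. The first claim follows from $\sum_ip_i\le k$. The second follows by summing over slots, since $\ell=O(\max\{1,E/(kB)\})$. □

### 4.3 Large Counts Cost Communication, Small Counts Cost Memory

The next two lemmas do not use privacy. They are proved in Appendix D.

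**Lemma 4 (Large Counts).** *Suppose that a protocol has error $E>0$ and cost $C$. Let $v\ge8E/k$ be an integer, and let $0\le m_x\le\min\{W,a_x/v\}$ be integers. Then*
$$\Big(\sum_xm_x\Big)\min\{k,\ k^2v^2/E^2\}=O(C\omega).$$

**Lemma 5 (Small Counts).** *Let $n\ge km$. Suppose that a protocol has error $E\le ka_1/80$, cost $ks$ and memory $s\ge1$. Let $v<8E/k$ be a positive integer, and let $M$ be the number of entries of $a$ that are at least $v$. Then $kMv^2/E^2=O(s\omega)$.*

*Proof of Theorem 2.* Assume $E\le ka_1/80$, as otherwise we are done. We first show that
$$E=\Omega(\sqrt k/\epsilon+\Gamma).$$
This is immediate if $E>k/(80\epsilon)$. Otherwise, Lemma 3 gives $E=\Omega(\sqrt k/\epsilon)$. Comparing its message bound with $ks$ gives $E^2=\Omega(kW/(s\epsilon^2))$ or $E^3=\Omega(k^2BW/(s\epsilon^2))$, so $E=\Omega(\Gamma)$.

In particular, $u:=\lceil8E/\sqrt k\rceil=O(E/\sqrt k)$. We bound $\sum_x\phi(a_x/u)$.

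For the entries $a_x\ge u$, apply Lemma 4 with $v=u$ and $m_x=\min\{W,\lfloor a_x/u\rfloor\}$. It gives $\sum_xm_x=O(s\omega)$, which is less than $W$ if $c_0$ is small. So $m_x=\lfloor a_x/u\rfloor$ for every $x$, and these entries contribute at most $2\sum_xm_x=O(s\omega)$.

Group the other entries into at most $\omega$ ranges $[v,2v)$, where $v<u$ is a power of two. A group of $M_v$ entries contributes at most $4M_vv^2/u^2$, and
$$v^2/u^2\le\min\{1,kv^2/E^2\}.$$
If $v\ge8E/k$, apply Lemma 4 with $m_x=1$ on the group and $m_x=0$ elsewhere. If $v<8E/k$, apply Lemma 5. In both cases the group contributes $O(s\omega)$.

The whole sum is $O(s\omega^2)$. By Fact 1(2), $\rho_s(a)=O(\omega^2u)=O(\omega^2E/\sqrt k)$. □

## 5 Consequences

In this section $0<\epsilon\le1$ and $0<\lambda<1$, and tildes also hide powers of $\log(1/\lambda)$. The upper bounds hold for all items and all of $L$ consecutive steps with probability $1-\delta$. The lower bounds use the conventions of Section 4.

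**Corollary 1 (Arbitrary Arrivals).** *Let $1\le p\le2$. For streams with at most $N$ items per window, there is a one-way $\epsilon$-differentially private protocol with error $\lambda\|f_t\|_p+\tilde O(k/\epsilon)$. Each node stores $\tilde O(\lambda^{-p})$ words and sends $\tilde O(\lambda^{-p})$ words per window in expectation.*

*Conversely, let $\lambda\le1/160$ and $N\ge1/\epsilon$. Any one-way $\epsilon$-differentially private protocol with error $\lambda\|f_t\|_p+k/(320\epsilon)$ sends $\Omega(W)$ messages in expectation during the first window, even on empty streams.*

*Proof.* Apply Theorem 1 with a large enough $s=\tilde O(\lambda^{-p})$, and use Fact 1(3). For the converse, take the one-entry profile $a_1=B=\lfloor1/\epsilon\rfloor$. On this class the error is at most $E:=ka_1/80$, and Lemma 3 applies. □

**Corollary 2 (Regular Streams).** *Let*
$$C^*:=\min\Big\{\frac{\sqrt k}\lambda,\frac1{\lambda^2}\Big\}+\frac1{\lambda^2\epsilon^2W\max\{1,\lambda W\}}.$$
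*Suppose that $W$ exceeds $1/(\lambda\epsilon\sqrt k)$ by a large enough polylogarithmic factor. Then a one-way $\epsilon$-differentially private protocol achieves error $\lambda kW$ on regular streams, with $\tilde O(C^*)$ expected words per window in total and $\tilde O(1+C^*/k)$ words of memory per node.*

*Conversely, let $n\ge2$ and $\lambda\le1/80$. Every one-way $\epsilon$-differentially private protocol with this error needs $W=\Omega(1/(\lambda\epsilon\sqrt k))$ and has cost $\Omega(C^*/\omega)$, whatever its memory.*

*Proof.* Apply Theorem 1 with $B=1$, $N=W$, and $ks$ a large polylogarithmic multiple of $C^*$. By Fact 1(3), the first error term is at most $\sqrt kW\min\{1/s,1/\sqrt s\}$, which the first summand of $C^*$ controls. The condition on $W$ controls $\sqrt k/\epsilon$. The second summand of $C^*$ controls $\Gamma$, through its second entry if $\lambda W\le1$ and its third entry otherwise.

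For the converse, fill empty steps with a dummy item. This gives a private protocol for the profile $a=(W)$ with $B=1$ and $E=\lambda kW$. If $\lambda\epsilon W\le1/80$, Lemma 3 gives the bound on $W$ and the second summand of $C^*$. Otherwise the bound on $W$ is immediate, and the second summand is $O(1/\lambda)$, so the first one dominates up to a constant.

For the first summand, apply Lemma 4 with $v=\min\{W,\lceil8\lambda\sqrt kW\rceil\}$ and $m_1=\lfloor W/v\rfloor$. The bound on $W$ shows that $v=O(\lambda\sqrt kW)$. If $v<W$, the lemma gives $C\omega=\Omega(kW/v)=\Omega(\sqrt k/\lambda)$. If $v=W$, then $k=\Omega(1/\lambda^2)$, and it gives $C\omega=\Omega(1/\lambda^2)$. □

## 6 Conclusion

Private monitoring of heavy hitters does not need regular arrivals. Under the conditions of Theorem 2, one protocol matches the optimal one-way error for every profile and burst size up to logarithmic factors, unless answering zero is better. The exact logarithmic factors remain open, as does the question of whether feedback from the aggregator can reduce the idle traffic.

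## A Proofs for PCS

*Proof of Lemma 1.* Fix $w$. A probe cell has the law of
$$Z=\sum_y\xi_yf(y)+\text{noise},$$
where the $\xi_y$ are independent, equal $1$ and $-1$ with probability $1/(2w)$ each, and are $0$ otherwise. Let $q_1$ and $q_2$ be the least integers with $\Pr[|Z|>q_1]\le0.1$ and $\Pr[|Z|>q_2]\le0.01$. Define the probes to be good if $q_1\le\tau_w\le q_2$ for every $w$.

If $\tau_w<q_1$, then at least $0.95R$ probe cells have absolute value below $q_1$, although each does so with probability below $0.9$. If $\tau_w>q_2$, then fewer than $0.95R$ have absolute value at most $q_2$, although each does so with probability at least $0.99$. By Hoeffding's inequality, each event has probability at most $e^{-R/400}$.

**Part 1.** Apply the union bound to the events $\xi_y\ne0$ with $f(y)>u$, and Chebyshev's inequality to the sum over the other items. This gives
$$\Pr\Big[\Big|\sum_y\xi_yf(y)\Big|>u\Big]\le\Psi_u(f)/w\le1/200.$$
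Adding the noise, $\Pr[|Z|>u+b]\le0.01$, and so $\tau_w\le q_2\le u+b$. For the bound on $\tau_1$, take $u=15\|f\|_2$, or let $u\to0$ if $f=0$.

**Parts 2 and 3.** Let $Z':=Z-\xi_xf(x)$. This variable is symmetric and independent of $\xi_x$. Given $Z'$, we have $|Z|\ge|Z'|$ with probability at least $1/2$. Hence $\Pr[|Z'|>q_1]\le0.2$.

For $w=1$ we always have $|Z-Z'|=f(x)$, and with positive probability both $|Z|$ and $|Z'|$ are at most $q_1\le\tau_1$. This proves part 2.

The errors of the data rows at $x$ are independent copies of $Z'$, and are independent of the probes. As $R$ is odd, their median is symmetric. It exceeds $q_1$ in absolute value only if at least half of them do. By Hoeffding's inequality this has probability at most $e^{-0.18R}$, which proves part 3. □

## B Proofs for PBS

**Lemma 6 (Price of a Block).** *Let $I$ be a loud block with good probes and count vector $g$. If $\Delta$ is a scale with $\Psi:=\Psi_\Delta(g)\le s$, then $c(I,\Delta)\le1800\Psi$.*

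*Proof.* Since $\tau_1>2b$, Lemma 1(1) gives $\tau_1\le30\|g\|_2$. Therefore
$$\min\{1,\tau_1^2/\Delta^2\}\le900\min\{1,\|g\|_2^2/\Delta^2\}\le900\Psi.$$
If $\tau_1\le\Delta$, rounding at most doubles this, and we are done.

Otherwise $900\Psi\ge1$. Choose a power of two $w$ with $900\Psi\le w<1800\Psi$. Then $w\le S$, so $w\in\mathcal D$. Also $\Psi_{\Delta/2}(g)\le4\Psi\le w/200$. Lemma 1(1) gives $\tau_w\le\Delta/2+b\le\Delta$, and so $c(I,\Delta)\le w$. □

We now prove Lemma 2.

**Coverage.** The scale $\Delta$ exists because $\rho_s(f)\le N/s\le kN$. Let $I\in\mathcal C_t$ be loud and of level $j$. The level-$j$ blocks inside the window are disjoint, so by Fact 1(1) their values of $\Psi_\Delta$ sum to at most $s$. By Lemma 6, the loud ones have total price at most $1800s<S$ at scale $\Delta$. In particular, they are all listed.

If $I$ is in the current epoch, then all earlier level-$j$ blocks of that epoch lie in the window. So $I$ is in the first batch.

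If $I$ is in the previous epoch, then all later level-$j$ blocks of that epoch lie in the window. They cannot include a whole closed batch, whose price is at least $S$. So when that epoch ended, $I$ was in the latest closed batch or in the open one.

**Memory Usage.** There are $H+1$ unfinished blocks, each with $\tilde O(1+s)$ cells. For each level and scale, two batches are stored. Each holds at most $K$ records, of total width at most $K+2S$.

**Communication Cost.** Condition on the noisy cells, which fixes all prices and batches. A record of price $c$ has $\tilde O(\lceil c\rceil)$ words and is non-void with probability at most $\min\{1,Rc\}$. Its expected cost is thus $\tilde O(c)$. In one epoch, at most three batches are due for each level and scale, with total price below $6S$. The quiet blocks of level $j$ have total price at most $(2W/2^j)\pi_j\le4s$. The expected total is $\tilde O(s)$.

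**Running Time.** An item updates $\tilde O(1)$ cells, and we charge the later clearing of these cells to it. Drawing seeds and computing the probes and prices of a block take $\tilde O(1)$ time. Noise for a data row is drawn only when a record needs it, so creating, sending and deleting a record take $\tilde O(\lceil c\rceil)$ time.

A block with $z$ items has $\Psi_\Delta\le z$. If its probes are good, each of its listed records has price at most $2000z$. This follows from Lemma 6 when $z\le s$, and from $c\le S$ otherwise. The probes fail to be good with probability at most $1/\Lambda$, also with the seeds of Appendix C, and the block then costs $\tilde O(1+s)$. Its expected cost is therefore $\tilde O(1+z)$. □

## C Proofs for the Distributed Protocol

Privacy and part 1 of Theorem 1 were shown above. For accuracy, fix $t$ and $x$. We show that the error bound fails with probability at most $\delta/(2nL)$, and a union bound then covers all queries.

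Only the blocks in the at most two epochs that meet the window are relevant. Over all nodes they have $\Lambda^{O(1)}R$ rows. Call an event *rare* if its probability is at most $\Lambda^{O(1)}e^{-\Omega(R)}$. We first assume fully random hash functions, exact integers and no cap $K$.

**Fixing the Probes.** Condition on all relevant probe cells. Except in a rare event, they are good. They determine which blocks are quiet and which records are due.

Let $\mathcal P$ be the set of pairs $(i,I)$ with $I\in\mathcal C_t$, leaving out quiet blocks of muted levels. For a pair in $\mathcal P$, let $c$ be the largest price of a record due by step $t$. Such a record exists by Lemma 2(1), or because the block is quiet. If it is void, so are all cheaper records of the pair. Hence, in every case,
$$X_{i,I,r}=\mathbf 1[\zeta_{I,r}<c]\cdot\hat f_{\lceil c\rceil}(x)/\min\{1,c\},$$
where the coins and rows are those of node $i$. The price $c$ depends on neither the coins nor the data rows.

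Let $\Delta_i\le2b+2\rho_s(f^{(i)}_t)$ be the scale from Lemma 2(1) at node $i$. Put $\nu_{i,I}:=\Delta_i$ for a loud block, and $\nu_{i,I}:=2b/\sqrt{\pi_j}$ for a quiet block of level $j$. We claim that
$$\tau_{\lceil c\rceil}^2/\min\{1,c\}\le\nu_{i,I}^2.\tag{1}$$
For a quiet block this follows from $\tau_1\le2b$. For a loud block, $c\ge c(I,\Delta_i)$. Prices are non-increasing in the scale, so $c=c(I,\Delta')$ for some $\Delta'\le\Delta_i$. By the definition of the price, the left side of (1) is at most $\Delta'^2$.

Let $V:=\sum_{\mathcal P}\nu_{i,I}^2$.

**Error from Sketching.** The errors $e_{i,I}:=\hat f_{\lceil c\rceil}(x)-f_I^{(i)}(x)$ are independent and symmetric. By Lemma 1(3) and (1), except in a rare event, they all satisfy $|e_{i,I}|\le\tau_{\lceil c\rceil}\le\nu_{i,I}$. Given their absolute values, their signs are independent and uniform. Hoeffding's inequality then gives $|\sum_{\mathcal P}e_{i,I}|\le\sqrt{RV}$, except in a rare event.

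**Error from Sampling.** Condition also on data rows for which these bounds hold. If $c<1$, then Lemma 1(2) gives $|\hat f_1(x)|\le3\tau_1$, so $X_{i,I,r}$ has variance at most $9\tau_1^2/c\le9\nu_{i,I}^2$. If $c\ge1$, it is constant.

The $R$ sums formed by the aggregator are independent. Each has mean $\sum_{\mathcal P}\hat f_{\lceil c\rceil}(x)$ and variance at most $9V$, and so is within $6\sqrt V$ of this mean with probability at least $3/4$. Their median is that close except with probability $e^{-R/8}$.

**Error from Muting.** Let
$$\mu_j:=\min\{kb,\ kB2^j,\ b\sqrt{k/\pi_j}\},\qquad\mu:=\max_j\mu_j.$$
By Lemma 1(2), a quiet block of level $j$ holds at most $\min\{4b,B2^j\}$ copies of $x$. The pairs left out of $\mathcal P$ therefore hold at most $8(H+1)\mu$ copies in all.

On an unmuted level, $\mu_j=b\sqrt{k/\pi_j}$. So the quiet pairs of one block contribute at most $4\mu^2$ to $V$, and
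$$V\le2(H+1)\Big(\sum_i\Delta_i^2+4\mu^2\Big).$$

It remains to bound $\mu$. If $\pi_j=1$, then $\mu_j\le b\sqrt k$. Otherwise $\pi_j\ge s2^j/W$, and we have
$$\mu_j\le kb,\qquad\mu_j\le b\sqrt{kW/s},\qquad\mu_j^3\le kB2^j\cdot\frac{b^2kW}{s2^j}=\frac{b^2k^2BW}s.$$
As $b\epsilon\ge1$, it follows that $\mu\le b\sqrt k+b\epsilon\Gamma$. The total error is at most
$$(\sqrt R+6)\sqrt V+8(H+1)\mu,$$
which is the bound in Theorem 1.

**Restoring the Cap.** Given the probes, the number of non-void records in a batch is a sum of independent indicators with mean at most $2RS\le K/6$. By the Chernoff bound, it exceeds $K$ with probability at most $2^{-K}\le2^{-R}$. So it is rare for any relevant record to be dropped.

**Bounded Integers.** Store cells modulo a large enough number $\Lambda^{O(1)}$, and read each as its residue of least absolute value. This is a function of the noisy cells, so privacy is unaffected. A noiseless cell has absolute value at most $N$. By Fact 2, it is rare for any cell relevant to $(t,x)$ to wrap around.

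**Short Seeds.** Following Indyk [21], we generate the hash values of each row with Nisan's generator [24], from an independent seed. We use it in the following form. For read-once branching programs with $J$ states that read $n$ symbols of $d$ bits in order, there is a generator that changes every acceptance probability by at most $\eta$. Its seed length, and the time to compute one symbol, are polynomial in $d+\log(nJ/\eta)$.

In our case the symbols are the pairs $(h(y),g(y))$. A noiseless probe cell is a running sum in $[-N,N]$, so its law changes by at most $\eta$ in total variation. For a data row, fix one of the $2w$ possible values of $(h(x),g(x))$. A program with $2N+2$ states can check this value and accumulate the corresponding cell. So the law of the row's estimate for $x$ changes by at most $2w\eta$.

The answer $\mathcal A(t,x)$ is a function of the coins, the probe cells and these estimates, and different rows are independent. Its law therefore changes by at most $\Lambda^{O(1)}R\eta$. We take $\eta=2^{-R}$, which gives seeds of $\tilde O(1)$ bits. With a large enough constant in $R=\Theta(\log\Lambda)$, all the failure probabilities sum to at most $\delta/(2nL)$.

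**Communication with High Probability.** Ignore the cap, which only reduces communication, and condition on the noisy cells. By Appendix B, the records due during $\mathcal T$ have total price $\tilde O(ks\lceil L/W\rceil)$. Those of price at least one cost that many words, up to logarithmic factors. The cost of the others is a sum over nodes and blocks of independent variables, each at most $\tilde O(1)$, with total mean $\tilde O(ks\lceil L/W\rceil)$. Since $ks\ge1$, the Chernoff bound gives the claim except with probability $\delta/2$. This completes the proof of Theorem 1. □

## D Proofs for the Lower Bound

### Proof of Lemma 4

Let $M:=\sum_xm_x$. We may assume $M\ge1$, so that $v\le BW$. A *chunk* consists of $v$ copies of one item, and we take $m_x$ chunks of item $x$.

**Scheduling the Chunks.** A *round* of $\ell:=\lceil v/B\rceil$ steps has room for $q:=\max\{1,\lfloor B/v\rfloor\}$ chunks. List the chunks item by item, and deal them cyclically into $J:=\max\{\lceil M/q\rceil,\max_xm_x\}$ rounds. Each round gets at most $q$ chunks, all of different items.

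We have $J\ell\le2W$, because $Mv\le BW$. Indeed, if $v>B$, then $J=M$ and $\ell\le2v/B$. If $v\le B$, then $\ell=1$, $q\ge B/(2v)$ and $m_x\le W$. Keep the $\min\{J,\lfloor W/\ell\rfloor\}\ge J/4$ fullest rounds. They hold $M'\ge M/4$ chunks and fit into the first $W$ steps. Any subset of these chunks forms an $(a,B)$-bounded stream.

**The Input.** Let
$$\gamma:=\min\big\{1,\max\{16/\sqrt k,\ 8E/(kv)\}\big\}.$$
Draw $\theta\in\{\pm1\}^{M'}$ uniformly. Given $\theta$, draw independent signs $X_{ij}$ with mean $\gamma\theta_j$. Node $i$ receives chunk $j$ if $X_{ij}=1$. Let $T_i$ be its transcript during the first $W$ steps, and let $T=(T_i)_i$. Let $Z$ denote the public coins together with the aggregator's coins.

**The Transcripts Reveal $\theta$.** Given $\theta$, the number of nodes that receive chunk $j$ has mean $k(1+\gamma\theta_j)/2$ and variance $k(1-\gamma^2)/4$. By Chebyshev's inequality, it differs from its mean by less than $\gamma k/4$ with probability at least $63/64$.

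Take the estimates for the chunk's item before and after its round, using zero at time zero. Nothing expires during the first $W$ steps. So with probability at least $0.8$, their difference divided by $v$ gives this number of nodes to within $2E/v\le\gamma k/4$. Comparing the result with $k/2$ recovers $\theta_j$ with probability at least $3/4$. By Fano's inequality and the independence of the $\theta_j$,
$$I(\theta;T\mid Z)=\Omega(M).$$

**Each Node Reveals Little.** Fix $Z$ and $i$. The signs $X_{ij}$ are uniform, and $\theta$ can be generated from them by independent flips with $\mathbb E[\theta_j\mid X_{ij}]=\gamma X_{ij}$. The transcript $T_i$ is independent of these flips. Let $G_j:=(T_i,X_{i1},\dots,X_{i,j-1})$. Then $\mathbb E[\theta_j\mid G_j]=\gamma\,\mathbb E[X_{ij}\mid G_j]$.

A sign with mean $z$ has KL divergence between $z^2/2$ and $z^2$ nats from a uniform sign. The chain rule and data processing therefore give
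$$I(\theta;T_i)\le\sum_jI(\theta_j;G_j)\le2\gamma^2\sum_jI(X_{ij};G_j)=2\gamma^2I(X_i;T_i).$$
The transcripts are independent given $\theta$ and $Z$. Writing $\mathrm H$ for entropy, we obtain
$$I(\theta;T\mid Z)\le\sum_iI(\theta;T_i\mid Z)\le2\gamma^2\sum_i\mathrm H(T_i).$$

A transcript is a list of pairs, each consisting of a step and a word. Give a list of $l$ pairs the weight $(2kW2^\omega)^{-l}$. The weights sum to at most $\sum_{l\ge0}(2k)^{-l}\le1+1/k$. By Gibbs' inequality,
$$\mathrm H(T_i)\le\mathbb E|T_i|\cdot\ln(2kW2^\omega)+1/k.$$
Hence $\sum_i\mathrm H(T_i)=O(C\omega)$, and so $M/\gamma^2=O(C\omega)$. The lemma follows from $1/\gamma^2\ge\min\{k,k^2v^2/E^2\}/256$. □

### Proof of Lemma 5

We use the following theorem of Gronemeier [16] and Jayram [22]. Suppose that $P\ge2$ players hold subsets of $[D]$, which are either pairwise disjoint, or all contain one common element and are otherwise disjoint. Any randomized blackboard protocol that tells these cases apart with probability at least $0.8$ writes $\Omega(D/P)$ bits. Public coins save at most $O(\log(PD))$ bits by Newman's theorem, which is negligible below.

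Put
$$P:=\lfloor2E/v\rfloor+2,\qquad d:=\lfloor2P/k\rfloor+1,\qquad D:=\lfloor kM/4\rfloor.$$
From $v<8E/k$ we get $k/4<P\le18E/v$ and
$$dv\le4E/k+5v\le44E/k\le a_1.$$
It suffices to show that $kM=O(P^2s\omega)$. This is clear if $D<P$, so assume $D\ge P$.

**The Streams.** The players act in order, starting at node 1. Each feeds $v$ copies of each of its elements to the current node, and then *signs off* at the node that is current at that time. The $r$-th item given to a node arrives in step $\lceil r/B\rceil$. A node is closed, and the next one becomes current, as soon as it has received $M$ elements (counting repeats) or $d$ sign-offs.

The sets have total size at most $D+P\le kM/2$. So at most $k/2$ nodes close for the first reason, and at most $P/d<k/2$ close for the second. The nodes therefore never run out.

At most $d$ players feed any one node. A node thus sees at most $M$ distinct items, each $v\le a_M$ times, except that the common element may occur up to $dv\le a_1$ times. It receives at most $Mv\le BW$ items. Its stream is therefore $(a,B)$-bounded and ends by step $W$.

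**The Simulation.** Each player simulates the nodes that it feeds, and writes their messages on the board, labelled by node and step. A player who closes a node runs it to step $W$ with no further items. On signing off, a player writes the memory of the current node and the position in the construction, which takes $O(s\omega)$ bits. The last player runs all remaining nodes to step $W$ and computes the estimates at that step.

If the sets are disjoint, every count is at most $v$. Otherwise, one count equals $Pv>v+2E$. Testing whether some estimate exceeds $v+E$ is therefore correct with probability at least $0.9$. Abort if the nodes send more than $10ks$ words, which has probability at most $0.1$ by Markov's inequality.

The players write $O((Ps+ks)\omega)=O(Ps\omega)$ bits. Hence $D/P=O(Ps\omega)$, and $kM=O(P^2s\omega)$. □
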